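# Rare subgroups in subgroup-effects models: near-optimal rates and efficient inference

Claude

*Autonomous unpublished manuscript*

Patients who respond unusually to a treatment may form a vanishing fraction of a trial. For the subgroup-effects model, Zhou, Sun, Fu and Song (2022) showed that a fusion criterion has an accurate local minimizer when every subgroup has many more than $\sqrt{n\log n}$ members. We show that the difficulty of estimating subgroup $k$ is governed by its effective size $N_k=n\mathbb E\gamma_k^2$, where $\gamma_k$ is its posterior probability. We assume a fixed number of subgroups, a fixed dimension, and polylogarithmic bounds on the parameters and their inverse separation. Covariates that modify effects or memberships must have a light-tailed, roughly unimodal density. An estimator computed in $n\,\mathrm{polylog}(n)$ operations, without an initial value, then attains the rate $N_k^{-1/2}$ for every subgroup up to logarithmic factors, with no condition on subgroup sizes. For $N_k\ge1$, a lower bound at each parameter value matches this rate up to such factors. A subgroup with $N_k\to0$ cannot be detected. If all $N_k$ exceed a power of $\log n$ and the variance components are not too small, the estimator is asymptotically normal and efficient. With Gaussian covariates and sufficiently different slopes, this covers subgroups far smaller than $\sqrt n$.

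*Key words and phrases.* Effective sample size, Hellinger distance, local asymptotic normality, mixture of experts, subgroup analysis.

## 1. Introduction

Suppose that a clinical study records an outcome $y_i$, a treatment $x_i$ and confounders $z_{0i}$ for $n$ independent subjects. The subgroup-effects model (SGEM) of Zhou, Sun, Fu and Song (2022) draws each subject's treatment effect from one of $K$ latent subgroups:

$$
y_i=x_i\beta_i+z_{0i}^T\alpha+\varepsilon_i,\qquad
\beta_i\sim\sum_{k=1}^K\pi_k(z_{2i})\,\mathcal N(z_{1i}^T\zeta_{1k},\sigma_k^2).
\tag{1.1}
$$

The errors are independent $\mathcal N(0,\sigma_\varepsilon^2)$ variables, and the $\pi_k$ follow a multinomial logistic model. The subgroup of most interest, such as the patients harmed by a drug, can be small. We ask how small it may be and how accurately its effect can be learned.

Zhou et al. (2022) fit (1.1) by using concave pairwise fusion (Ma and Huang (2017)) to initialize the EM algorithm. Let $|\mathcal G_{\min}|$ be the smallest subgroup size. Their Theorem 1 states that, for separated subgroups with $|\mathcal G_{\min}|\gg\sqrt{n\log n}$, the fusion criterion has a local minimizer with error

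$$
O\big(\sqrt{n\log n}/|\mathcal G_{\min}|\big).
\tag{1.2}
$$

It does not state that an algorithm finds this minimizer. Their Corollary 1 concerns sizes $n^\nu$ with $\nu>1/2$. Their Theorems 2 and 3 give geometric convergence from a consistent initial value and asymptotic normality, assuming that no proportion vanishes.

Related results have a similar form. For two components of which one is known, Gadat et al. (2020) and Yan et al. (2025) obtain the rate (1.2), up to logarithms, with worst-case lower bounds. Nguyen et al. (2026) bound errors in finite Gaussian mixtures through the smallest weight and the separation. The rates of Nguyen, Nguyen and Ho (2023) for softmax-gated mixtures concern a fixed true parameter.

Sparse mixture theory shows that a component smaller than $\sqrt n$ can sometimes be detected against a known background (Cai, Jeng and Jin (2011), Cai and Wu (2014)) and its proportion estimated (Cai, Jin and Low (2007)). Our effective size is a $K$-component analogue of the Hellinger quantity behind the detection boundary of Cai and Wu.

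Global algorithms for gated mixtures are available under Gaussian inputs with an orthogonality condition (Makkuva et al. (2019)), and at the population level for well-separated Gaussian gates (Candocia, Varma and Davenport (2026)). Work such as Diakonikolas and Kane (2024) addresses the dependence on $K$ and the dimension, which we hold fixed. Li, Zhou and Wang (2024) show that the contraction factor of EM approaches one when a component is rare.

We make three contributions, under conditions (C1)–(C3) of Section 4.

(i) We determine the estimation rate of each subgroup at each parameter value, up to logarithmic factors. All components and membership coefficients are unknown, and no minimal size is required. The rate can be polynomially faster than (1.2).

(ii) We attain this rate in nearly linear time, without an initial value, by an iteration whose contraction factor is $1/2$ however rare the subgroups are.

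(iii) We prove asymptotic normality and efficiency when every effective size exceeds a power of $\log n$ and the variance components are not too small.

Section 2 fixes the notation and Section 3 defines the estimator. Section 4 states the results, Section 5 evaluates them for a randomized trial, and Section 6 discusses their limits. The Appendix contains the proofs.

## 2. Formulation

### 2.1. Subgroup-effects model

Write $w=(x,z,\tilde z)$ for the covariates. The vector $z$ is continuous, and $\tilde z$ is an optional vector of further confounders that may be discrete. Both $z_1$ and $z_2$ are subvectors of $(1,z)$ containing the intercept. The vector $z_0$ consists of a subvector of $(1,z)$ together with $\tilde z$.

The treatment is either binary, in which case we speak of a *trial*, or continuous. Put $u=z$ in a trial and $u=(x,z)$ otherwise. Since $z$ may contain unused coordinates, models without continuous covariates are included.

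The conditional density of $y$ is $f_\Theta=\sum_kF_k$, where

$$
F_k=\pi_k\,\phi(y;m_k,v_k),\qquad m_k=z_0^T\alpha+xz_1^T\zeta_{1k},\qquad v_k=\sigma_\varepsilon^2+x^2\sigma_k^2.
$$

Here $\phi(\cdot;m,v)$ is the $\mathcal N(m,v)$ density, $\pi_k\propto\exp(z_2^T\zeta_{2k})$, and $\zeta_{2K}=0$. Put $\eta_k=(\zeta_{1k},\sigma_k^2)$, and divide $\Theta$ into the blocks

$$
\theta_k=(\eta_k,\zeta_{2k})\quad(k<K),\qquad \theta_K=(\eta_K,\alpha,\sigma_\varepsilon^2).
$$

Let $\mathcal T(M)$ be the set on which $\|\Theta\|_\infty\le M$, $\sigma_\varepsilon^2\ge1/M$ and all $\sigma_k^2\ge0$. Let $\mathcal S(M)$ be its subset on which $\|\eta_j-\eta_k\|\ge1/M$ for $j\ne k$. Relabeling means permuting the subgroups and recentering the $\zeta_{2k}$ at the new reference subgroup. A star marks a true value.

### 2.2. Likelihood and effective size

Let $\ell(\Theta)=\sum_i\log f_\Theta(y_i\mid w_i)$, and let $S_i(\Theta)$ be the score of subject $i$. The information in the sample is $\mathcal I=n\mathbb E\{S(\Theta^*)S(\Theta^*)^T\}$.

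The posterior probability of subgroup $k$ is $\gamma_k=F_k^*/f^*$. Its expected size and its *effective size* are

$$
n_k=n\mathbb E\gamma_k,\qquad N_k=n\mathbb E\gamma_k^2.
$$

Thus $N_k$ is the expected number of members of subgroup $k$ who are labeled correctly by a draw from the posterior. Jensen's inequality gives

$$
n_k^2/n\le N_k\le n_k.
\tag{2.1}
$$

We label the true subgroups so that $n_K$ is largest. Then $N_K\ge n/K^2$. Write $N_{\min}=\min_kN_k$.

## 3. Implementation

The procedure uses a bound $L$ with $\log^2n\le L\le n$ and a constant $A$. The main case is $L=\log^2n$. Put

$$
r=L^{-A},\qquad\lambda=r^{-2},\qquad T=\lceil\log_2n\rceil.
$$

We use the outer-product scoring matrix of Berndt et al. (1974). The motivation is that EM scales the score of subgroup $k$ by roughly $1/n_k$, whereas its information is of order $N_k$.

For every point $\Theta^{(0)}\in\mathcal S(2L)$ whose coordinates are multiples of $r$, define

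$$
\mathcal B=\{\Theta:\|\Theta-\Theta^{(0)}\|_\infty\le r,\ \text{all }\sigma_k^2\ge0\},\qquad
W=\sum_iS_i(\Theta^{(0)})S_i(\Theta^{(0)})^T+\lambda I.
$$

Let $\Pi$ be the projection onto $\mathcal B$ in the norm $\|h\|_W=(h^TWh)^{1/2}$. Perform $2T$ steps of

$$
\Theta^{(t+1)}=\Pi\Big[\Theta^{(t)}+W^{-1}\big\{\nabla\ell(\Theta^{(t)})-\lambda(\Theta^{(t)}-\Theta^{(0)})\big\}\Big].
\tag{3.1}
$$

The estimator $\hat\Theta$ is the end point with the largest likelihood.

There are at most $(5L/r)^{\dim\Theta}$ runs. Each step takes $O(n)$ arithmetic operations and evaluations of elementary functions, followed by a quadratic program of fixed size. For polylogarithmic $L$, the total cost is $n\,\mathrm{polylog}(n)$.

## 4. Theoretical guarantees

The number $K\ge2$ and the dimensions are fixed. Both $\Theta^*$ and the law of $w$ may change with $n$. We impose three conditions.

**(C1)** $\Theta^*\in\mathcal S(L)$.

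**(C2)** The vector $u$ has a density $p$, and $P(\|u\|>sL)\le n^{-10s}$ for $s\ge1$. There is a point $u_0$ with $\|u_0\|\le L$ such that

$$
p\{(1-t)u+tu'\}\ge p(u)/L\quad\text{for all }u,\ t\in[0,1],\ \|u'-u_0\|\le1/L.
$$

**(C3)** In a trial, $1/L\le P(x=1\mid z)\le1-1/L$. If $\tilde z$ is present, then $\|\tilde z\|\le L$ and $\mathbb E\,\mathrm{Cov}(\tilde z\mid x,z)\succeq I/L$.

With $L=\log^2n$ and $n$ large, (C2) holds for any fixed density that is within constant factors of a log-concave density. Examples are Gaussian densities and densities bounded above and below on a convex body. Condition (C1) allows membership intercepts of order $-\log n$, and hence subgroups of every polynomial size.

Throughout, $C$ and $A_0$ depend only on $K$ and the dimensions, and $n$ exceeds a constant of the same kind. The value of $C$ may change between occurrences.

**Theorem 1.** *Suppose that (C1)–(C3) hold.*

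*(a) With probability at least $1-n^{-2}$, the following holds for all $\xi\ge1$. Every $\Theta\in\mathcal S(3L)$ with $\ell(\Theta)\ge\ell(\Theta^*)-\xi$ can be relabeled so that*

$$
\|\theta_k-\theta_k^*\|\le L^C\sqrt{\xi/N_k},\qquad k=1,\dots,K.
$$

*(b) Fix $k$, and obtain $\Theta'$ from $\Theta^*$ by adding $\epsilon=L^{-C}(1+N_k)^{-1/2}$ to the intercept of $\zeta_{1k}$. The two laws of the sample are within total variation distance $1/3$. Under one of them, any estimator of this intercept errs by at least $\epsilon/2$ with probability at least $1/3$.*

*(c) Deleting subgroup $k$ from the model changes the law of the sample by at most $2\sqrt{N_k}$ in total variation.*

Relabeling cannot evade (b), because a point of $\mathcal S(3L)$ cannot have distinct components close to both candidates. Part (c) shows that a subgroup with $N_k\to0$ is undetectable. By (a), such a subgroup does not impair the rates of the others.

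The next theorem shows that (3.1) reaches the likelihood level required in (a). Let $D$ be the diagonal matrix equal to $N_k+\lambda$ on block $k$.

**Theorem 2.** *Suppose that (C1)–(C3) hold and $A\ge A_0$. With probability at least $1-n^{-2}$, the run started at the grid point nearest to $\Theta^*$ satisfies $L^{-C}D\preceq W\preceq L^CD$,*

$$
\|\Theta^{(t)}-\Theta^*\|_W\le2^{-t}\|\Theta^{(0)}-\Theta^*\|_W+L^C\quad(t\ge0),
$$

*and $\ell(\Theta^{(2T)})\ge\ell(\Theta^*)-L^C$.*

Every box $\mathcal B$ lies in $\mathcal S(3L)$. Applying Theorem 1(a) with $\xi=L^C$ therefore gives the rate of the estimator.

**Corollary 1.** *Under the conditions of Theorem 2, with probability at least $1-2n^{-2}$ and after relabeling,*

$$
\|\hat\theta_k-\theta_k^*\|\le L^CN_k^{-1/2},\qquad k=1,\dots,K.
$$

By (2.1), $N_k^{-1/2}$ lies between the known-label rate $n_k^{-1/2}$ and the rate $\sqrt n/n_k$ that corresponds to (1.2).

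An upper bound on the number of subgroups suffices for Corollary 1. Indeed, we can add separated dummy subgroups with $\zeta_{2k}=(-L,0,\dots,0)$. This changes the law of the sample by at most $Kne^{-L}=o(n^{-2})$ in total variation.

**Theorem 3.** *Suppose, in addition to the conditions of Theorem 2, that all $\sigma_k^{*2}\ge1/L$ and that $N_{\min}\ge L^{2A+C}$. Then $\mathcal I$ is nonsingular and, after relabeling,*

$$
\mathcal I^{1/2}(\hat\Theta-\Theta^*)=Z_n+o_p(1),\qquad Z_n:=\mathcal I^{-1/2}\nabla\ell(\Theta^*)\xrightarrow{d}\mathcal N(0,I).
$$

*For every fixed vector $a$,*

$$
\ell(\Theta^*+\mathcal I^{-1/2}a)-\ell(\Theta^*)=a^TZ_n-\|a\|^2/2+o_p(1).
$$

*Moreover, $\hat{\mathcal I}=\sum_iS_i(\hat\Theta)S_i(\hat\Theta)^T$ satisfies $\mathcal I^{-1/2}\hat{\mathcal I}\mathcal I^{-1/2}\xrightarrow{p}I$. The fitted posterior probabilities satisfy $\max_{i,k}|\hat\gamma_{ik}/\gamma_{ik}-1|\xrightarrow{p}0$.*

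Thus the model is locally asymptotically normal and $\hat\Theta$ is efficient in the sense of Hájek and Le Cam, with no logarithmic loss. Wald intervals based on $\hat{\mathcal I}$ are asymptotically valid. For polylogarithmic $L$, (2.1) shows that the size condition covers the whole range $\min_kn_k\ge n^\nu$, $\nu>1/2$. Section 5 gives cases with much smaller $\nu$.

The powers of $L$ leave a narrow range near $\sqrt n$ in which Corollary 1 does not improve on (1.2). A separate estimator covers that range when the design and the parameter bounds are fixed. Define $\mathcal S^\circ(M)$ as $\mathcal S(M)$, but with unrestricted membership intercepts.

**Proposition 1.** *Fix $M$ and the law of $(x,z)$, and let $\tilde z$ be absent. Suppose that $u$ has a density, that $\mathbb Ee^{t\|u\|}<\infty$ for all $t$, and that $0<P(x=1\mid z)<1$ in a trial. There is an estimator such that, after relabeling and uniformly over $\Theta^*\in\mathcal S^\circ(M)$,*

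$$
\|\check\eta_k-\eta_k^*\|=O_p(\sqrt n/n_k),\qquad k=1,\dots,K.
$$

*If the conditions of Theorem 3 also hold, then $\hat\eta_k$ satisfies the same bound.*

## 5. Application to a randomized trial

Let $P(x=1\mid z)=1/2$, $z\sim\mathcal N(0,I)$ and $z_1=(1,z)$, with $\tilde z$ absent. Write $\zeta_{1k}=(\mu_k,a_k)$ and $v_k=\sigma_\varepsilon^2+\sigma_k^2$. Let the membership intercepts be $(\nu_k-1)\log n+O(1)$, where $0<\nu_k\le\nu_K=1$. All other parameters are fixed, and the $\eta_k$ are distinct. Then $n_k=n^{\nu_k+o(1)}$. Define

$$
Q_k(s,t)=\|s\|^2+\frac{(t-a_k^Ts)^2}{v_k},\qquad \psi_k=\nu_k-Q_k,\qquad e_k=\max_{s,t}\Big\{2\psi_k-\max_j\psi_j\Big\}.
$$

**Corollary 2.** *In this trial, $N_k=n^{e_k+o(1)}$. If $e_k>0$, the optimal rate for subgroup $k$ is $n^{-e_k/2+o(1)}$, and $\hat\Theta$ with $L=\log^2n$ attains it. If $e_k<0$, the subgroup is undetectable.*

*Two subgroups.* Suppose that $v_1=v_2=v$, and put $\tau=\|a_1-a_2\|/\sqrt v$. An eigenvalue calculation gives

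$$
\max Q_2/Q_1=1+\tau^2/2+\tau\sqrt{1+\tau^2/4}.
$$

Let $\varrho$ be the larger of this number and $2$. For $\nu_1\le\nu_2$, maximizing first with $Q_1$ held fixed gives

$$
\max_{s,t}\min\{\psi_1,2\psi_1-\psi_2\}=\frac{\varrho\nu_1-\nu_2}{\varrho-1}.
\tag{5.1}
$$

For $K=2$ this equals $e_1$, so the size threshold is $\nu_1=1/\varrho$. It can be made arbitrarily small by a fixed difference of slopes.

At $\tau=2$ we have $\varrho=3+2\sqrt2$, and the threshold size is about $n^{0.172}$. A subgroup of size $\sqrt n$ is then estimated at a rate of about $n^{-0.198}$, where (1.2) gives no guarantee. At size $n^{3/4}$, the rate is about $n^{-0.349}$ instead of $n^{-1/4}$.

*Three subgroups.* Take the slopes $(a_1,a_2,a_3)=(-1,1,3)$ from the first simulation of Zhou et al. (2022). Set all $v_k=1$, and suppose that $\nu_2\ge1/3$. On the line $t=-\sqrt2s$ we have $Q_2=\varrho Q_1$ and $Q_3=3\varrho Q_1$, with $\varrho=3+2\sqrt2$.

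If $\nu_1>\nu_2/\varrho$, choose a point of this line with $\nu_2/\varrho<Q_1<\nu_1$. There $\psi_1>0$ and $\psi_2,\psi_3<0$, so $e_1>0$. If $\nu_1<\nu_2/\varrho$, then $e_1<0$, because (5.1) is an upper bound for $e_1$.

The threshold for subgroup 1 is therefore exactly $\nu_1=(3-2\sqrt2)\nu_2$. It is set by subgroup 2, even when that subgroup is itself a vanishing fraction of the sample.

## 6. Discussion

Under (C1)–(C3) with polylogarithmic $L$, the effective size determines both whether a subgroup can be learned and how accurately, up to logarithmic factors.

Our bounds concern subgroup parameters and posterior probabilities. Theorem 1 of Zhou et al. (2022) is stated for subject-level coefficients, and its local minimizer carries the correct labels. No estimator can reproduce that feature in a fixed model with overlapping subgroups, since even the Bayes rule mislabels a positive fraction of subjects. Theorem 1(b) also shows that the root-$n$ rate in their Corollary 1 cannot hold uniformly for subgroups of size $n^\nu$ with $\nu<1$.

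Our results have three limitations. First, the exponents $C$ and $A_0$ are not explicit, so the procedure is a theoretical construction and we make no claim about its numerical performance. Second, polynomially small separation costs a polynomial factor that we have not optimized. Third, unlike Zhou et al. (2022), we exclude discrete covariates from $z_1$ and $z_2$. Some design condition is necessary for a global result, because mixtures of regressions on discrete designs can be unidentifiable (Hennig (2000)).

## Appendix: Proofs

The norm of a polynomial is the Euclidean norm of its coefficients. Constant factors are absorbed into powers of $L$ or $\Lambda$, which are assumed large.

### A.1. Elementary bounds

Let $\Omega=\{\|u\|\le2L,\ |y|\le L^4\}$. For $\Theta\in\mathcal T(3L)$ and $\|u\|\le2L$, we have $|m_k|\le CL^3$ and $1/(3L)\le v_k\le CL^3$. The following facts therefore hold uniformly on $\mathcal T(3L)$.

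**(F1)** For $\|u\|\le2L$, the density $f_\Theta$ and its first two parameter derivatives have absolute integral at most $n^{-10}$ over $|y|>L^4$. In particular, $P_\Theta(\Omega^c)\le2n^{-10}$.

**(F2)** On $\Omega$, the derivatives of $\log F_k$ and $\log\pi_k$ in $(\Theta,u,y)$, of orders one to three, are bounded by $L^C$.

**(F3)** The score is the conditional expectation of the score with observed labels. Hence $\mathbb E_\Theta(\|S\|^4\mid w)\le(L+\|u\|)^C$. By (C2) and Cauchy–Schwarz, $n\mathbb E_\Theta(\|S\|^21_{\Omega^c})\le L^C$.

Let $\mathcal U$ be the intersection of $\mathcal T(3L)$ with a ball of radius $L^{-C}$ about $\Theta^*$. Choose it so that all ratios $F_k/F_k^*$ and $\pi_k/\pi_k^*$ lie in $[1/2,2]$ on $\Omega$.

Put $\bar\gamma_k=\gamma_k+\pi_k^*$ for $k<K$, and $\bar\gamma_K=1$. Since $\pi_k^*=\mathbb E(\gamma_k\mid w)$, we have $n\mathbb E\bar\gamma_k^2\le CN_k$. For $k<K$,

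$$
\nabla_{\eta_k}f=F_k\nabla_{\eta_k}\log F_k,\qquad\nabla_{\zeta_{2k}}f=(F_k-\pi_kf)z_2.
$$

Together with (F2), these formulas give

$$
|\partial f_\Theta|\le L^C\bar\gamma_kf^*\qquad\text{on }\Omega,\ \Theta\in\mathcal U,
\tag{A.1}
$$

for every parameter derivative $\partial$ of order one to three that involves block $k$.

Define

$$
d(w)=\|\sqrt{f_\Theta}-\sqrt{f^*}\|_{L^2(dy)},\qquad H^2(\Theta)=n\mathbb E\{d^2(w)1_{\|u\|\le2L}\}.
$$

Differentiation along a segment gives

$$
\int(\sqrt{f_{\Theta+h}}-\sqrt{f_\Theta})^2dy\le\frac14\int_0^1\mathbb E_{\Theta+th}\big[\{h^TS(\Theta+th)\}^2\mid w\big]dt.
\tag{A.2}
$$

Thus $H$ is $\sqrt nL^C$-Lipschitz. By dominated convergence,

$$
\limsup_{s\to0}H^2(\Theta^*+sh)/s^2\le h^T\mathcal Ih/4.
\tag{A.3}
$$

### A.2. Two lemmas on normal mixtures

We first show that the other components cannot cancel an error in one component, even on a short interval in the tail. The use of Hilbert's basis theorem follows Bautin (1952) and, for mixtures, Belkin and Sinha (2010). Differential operators that remove Gaussian components appear in Liu and Moitra (2021).

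Write $|G|_M=\max_{0\le i\le M}|G^{(i)}(0)|$.

**Lemma 1.** *Let $G=\sum_{j\le J}c_je^{q_j}$, where $q_j(t)=a_jt+b_jt^2$, $\|q_j\|\le\Lambda$, and the $c_j$ are arbitrary real numbers.*

*(i) For every $M$, there is $C=C(J,M)$ such that $|G|_M\le\Lambda^C\int_{|t|\le1/\Lambda}|G|\,dt$.*

*(ii) There are $M$ and $C$, depending only on $J$, with the following property. If all $\|q_j\|\ge1/\Lambda$, then $\|P\|\le\Lambda^C|P+G|_M$ for every polynomial $P$ of degree at most two.*

*Proof.* (i) There are universal polynomials $R_i$ such that

$$
G^{(i)}(t)=\sum_jR_i(q_j'(t),b_j)\,c_je^{q_j(t)}.
$$

The vectors $V_i=(R_i(a_j,b_j))_{j\le J}$ generate a submodule of $\mathbb R[a_1,b_1,\dots,a_J,b_J]^J$. By Hilbert's basis theorem, it is finitely generated. For all large $M$, therefore, $V_{M+1}$ is a polynomial combination of $V_0,\dots,V_M$. It suffices to treat such $M$.

Substituting $q_j'(t)$ for $a_j$ gives, for some $C_1\ge1$,

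$$
|G^{(M+1)}(t)|\le\Lambda^{C_1}\max_{i\le M}|G^{(i)}(t)|,\qquad|t|\le1.
$$

By Gronwall's inequality, $|G^{(M+1)}(t)|\le3\Lambda^{C_1}|G|_M$ for $|t|\le\Lambda^{-C_1}$. Taylor's theorem and the equivalence of norms on polynomials of degree $M$ now give

$$
\int_{-\rho}^{\rho}|G|\,dt\ge(c\rho^{M+1}-6\Lambda^{C_1}\rho^{M+2})|G|_M,\qquad\rho\le\Lambda^{-C_1},
$$

with $c=c(M)>0$. Take $\rho=\Lambda^{-C_1-1}$.

(ii) Let $\mathcal L_j=d/dt-q_j'$. For a polynomial $R$, we have $\mathcal L_j(Re^{q_j})=R'e^{q_j}$. Applied to $Re^{q_l}$, this operator raises the degree of the polynomial factor by at most one. Hence

$$
\mathcal L=\mathcal L_J^{2^{J-1}}\cdots\mathcal L_2^2\mathcal L_1
$$

annihilates $G$. The polynomial $\mathcal LP=\mathcal L(P+G)$ has degree at most $2^J+1$. Its coefficients therefore satisfy $\|\mathcal LP\|\le\Lambda^C|P+G|_M$ with $M=2^{J+1}$.

It remains to invert each factor of $\mathcal L$ on polynomials. Let $\deg R\le m$, $|a|,|b|\le2\Lambda$ and $|a|+|b|\ge1/\Lambda$. Solving for the coefficients of $R$ from the top downward gives

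$$
\begin{aligned}
\|R\|&\le(C\Lambda/\beta)^{m+1}\|R'-(a+bt)R\|&&\text{if }|b|\ge\beta,\ 0<\beta\le1,\\
\|R\|&\le(C\Lambda)^{m+1}\|R'-aR\|&&\text{if }|a|\ge1/(2\Lambda).
\end{aligned}
$$

Take $\beta=(C\Lambda)^{-m-1}/2$. If $|b|<\beta$, the second bound applies, and the term $btR$ can be absorbed into its left side. In both cases $\|R\|\le\Lambda^C\|R'-(a+bt)R\|$. Iterating gives $\|P\|\le\Lambda^C\|\mathcal LP\|$. ∎

**Lemma 2.** *Let $f=\sum_jF_j$ and $f^*=\sum_jF_j^*$ be univariate normal mixtures with at most $K$ components. Their weights are positive, their means lie in $[-\Lambda,\Lambda]$, and their variances lie in $[1/\Lambda,\Lambda]$. Suppose that $(m_k^*,v_k^*)$ is at distance at least $1/\Lambda$ from $(m_j^*,v_j^*)$ for $j\ne k$, and from $(m_j,v_j)$ for $j\ne k'$. Put*

$$
\Delta_k=\min\{1,\ |m_{k'}-m_k^*|+|v_{k'}-v_k^*|+|\log(\pi_{k'}/\pi_k^*)|\}.
$$

*Then, for all $|y|\le\Lambda$,*

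$$
\Delta_kF_k^*(y)\le\Lambda^C\|f-f^*\|_1,\qquad
\Delta_k\frac{F_k^*(y)}{\sqrt{f^*(y)}}\le\Lambda^C\|\sqrt f-\sqrt{f^*}\|_2.
$$

*Proof.* Write

$$
G(t)=\frac{(f-f^*)(y+t)}{F_k^*(y+t)}=e^{s+q(t)}-1+G_0(t),
$$

where $s+q(t)=\log(F_{k'}/F_k^*)(y+t)$ and $q(0)=0$. The nonconstant coefficients of the exponents are differences of values of the map

$$
(m,v)\mapsto\big((m-y)/v,\,-1/(2v)\big).
$$

This map and its inverse are $\Lambda^C$-Lipschitz. Thus $G_0$ satisfies the assumptions of Lemma 1(ii), with a power of $\Lambda$ in place of $\Lambda$. Also $\Delta_k\le\Lambda^C\min\{1,|s|+\|q\|\}$.

We claim that $\Delta_k\le\Lambda^C|G|_M$ for some fixed $M$. Put $P=e^s-1+e^sq$. For $\|q\|\le1$,

$$
|e^{s+q}-1-P|_M\le Ce^s\|q\|^2\le C\|q\|\|P\|.
$$

Lemma 1(ii) then gives $\|P\|\le\Lambda^{C_1}(|G|_M+C\|q\|\|P\|)$.

If $\|q\|\le\Lambda^{-C_1-1}$, the last term can be absorbed, and the claim follows from $\min\{1,|s|+\|q\|\}\le C\|P\|$. Otherwise, treat $e^se^q$ as one more exponential term and apply Lemma 1(ii) to the polynomial $-1$. This gives $1\le\Lambda^C|G|_M$, which again proves the claim.

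Choose $\rho=\Lambda^{-C}$ so that, on $[y-\rho,y+\rho]$, every component is within a factor two of its value at $y$. Lemma 1(i) yields

$$
\Delta_kF_k^*(y)\le\Lambda^C\int_{y-\rho}^{y+\rho}|f-f^*|.
$$

This proves the first inequality.

If $f(y)\le16f^*(y)$, Cauchy–Schwarz bounds the last integral by $C\sqrt{f^*(y)}\,\|\sqrt f-\sqrt{f^*}\|_2$. Otherwise $f\ge4f^*$ on the interval, so

$$
\|\sqrt f-\sqrt{f^*}\|_2^2\ge\rho f^*(y)\ge\rho F_k^*(y)^2/f^*(y).
$$

The second inequality follows in both cases. ∎

### A.3. A Hellinger inequality for each subgroup

Call a probability measure $\mu$ *$\Lambda$-spread* if

$$
\mu\{|Q|<\|Q\|/\Lambda\}\le1/(8K^2)
$$

for every polynomial $Q(u)$ of degree at most two. If such a polynomial satisfies $|Q|\le\epsilon$ on a set of $\mu$-measure at least $1/2$, then $\|Q\|\le\Lambda\epsilon$.

A fixed absolutely continuous law with bounded support is $\Lambda$-spread for some $\Lambda$, even if $1/(8K^2)$ is replaced by a smaller positive number. Otherwise a limit of polynomials of norm one would vanish on a set of positive measure. By rescaling, the uniform law on a ball of radius $L^{-C_1}$ inside $\{\|u\|\le2L\}$ is $L^C$-spread.

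**Lemma 3.** *Suppose that (C1)–(C3) hold and $\Theta\in\mathcal S(3L)$. For each $j$, let $j'$ minimize $\|\eta_{j'}-\eta_j^*\|$. If $N_k\ge1$, then*

$$
\|\eta_{k'}-\eta_k^*\|+\|\zeta_{2k'}-\zeta_{2K'}-\zeta_{2k}^*\|+\|\alpha-\alpha^*\|+|\sigma_\varepsilon^2-\sigma_\varepsilon^{*2}|\le\frac{L^CH(\Theta)}{\sqrt{N_k}}.
$$

*Proof. Step 1: shared parameters.* For $\|u\|\le2L$, Cauchy–Schwarz shows that the first two conditional moments of $y$ under $\Theta$ and $\Theta^*$ differ by at most $L^Cd(w)$.

Let $\tilde\alpha$ be the coefficient of $\tilde z$. The difference of the conditional means is $\tilde z^T(\tilde\alpha-\tilde\alpha^*)$ plus a function of $(x,z)$. By (C3) and the tail bound in (C2), $\|\tilde\alpha-\tilde\alpha^*\|\le L^CH/\sqrt n$.

Replacing $\tilde\alpha$ by $\tilde\alpha^*$ therefore multiplies $H$ by at most $L^C$. We make this replacement. Then $\tilde z$ only shifts both densities by the same amount, so we may set $\tilde z=0$.

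Some point has $p(u)\ge L^{-C}$. Taking $t=1$ in (C2) shows that $p\ge L^{-C}$ on the ball of radius $1/L$ about $u_0$. In a trial, the control arm has mean $z_0^T\alpha$ and variance $\sigma_\varepsilon^2$. The moment bound on this ball gives

$$
\|\alpha-\alpha^*\|+|\sigma_\varepsilon^2-\sigma_\varepsilon^{*2}|\le L^CH/\sqrt n.
$$

In a trial, we replace these parameters by their true values too, and set $x=1$ from now on.

In both designs, $d$ is now a function of $u$, and

$$
n\int_{\|u\|\le2L}d^2p\,du\le LH^2.
$$

The coefficients of the polynomial pair $(m_l-m_j^*,v_l-v_j^*)$ are the coordinates of $\eta_l-\eta_j^*$ together with any remaining errors in $(\alpha,\sigma_\varepsilon^2)$.

Put $\epsilon=H/\sqrt{N_k}$. The left side of the lemma is $O(L)$, so we may assume that $\epsilon$ is below any fixed negative power of $L$ needed later.

*Step 2: a point that carries the effective size.* Let

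$$
g_j(u)=\max_{|y|\le L^4}F_j^*/\sqrt{f^*}.
$$

On $\|u\|\le2L$, the function $\log g_j$ is $L^C$-Lipschitz by (F2). Also $L^{-C}\pi_j^*\le g_j\le L$, where the lower bound follows by taking $y=m_j^*$.

In a trial, Jensen's inequality gives

$$
\mathbb E(\gamma_k^2\mid x=0,z)=\pi_k^{*2}\le\mathbb E(\gamma_k^2\mid x=1,z).
\tag{A.4}
$$

In both designs, therefore, $N_k\le2L^4n\int_{\|u\|\le L}pg_k^2\,du+2n^{-9}$. Hence there is a point $u_k$ with $\|u_k\|\le L$ and

$$
np(u_k)g_k(u_k)^2\ge L^{-C}N_k.
\tag{A.5}
$$

*Step 3: local bounds.* Let $a$ lie on the segment from $u_k$ to $u_0$, and consider the ball

$$
B_a=\{(1-t)a+tu':\|u'-u_0\|\le1/L\}.
$$

Choose $t=L^{-C}$ so that every $g_j$ is within a factor two of $g_j(a)$ on $B_a$. Two applications of (C2) give $p\ge p(u_k)/L^2$ there. By Markov's inequality and (A.5),

$$
d(u)\le L^C\epsilon\,g_k(u_k)
\tag{A.6}
$$

on at least three quarters of $B_a$ by volume.

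For $l\ne j'$, the choice of $j'$ gives $\|\eta_l-\eta_j^*\|\ge\|\eta_l-\eta_{j'}\|/2\ge1/(6L)$. The true components are separated as well. Apply the spread property to the larger polynomial in each of these at most $2K^2$ pairs. The separation required in Lemma 2 then holds for all $j$, with $\Lambda=L^C$, on at least three quarters of $B_a$.

Call $j$ *visible at $a$* if $g_j(a)\ge L^{-C_1}g_k(u_k)$. By Step 2, we can choose $C_1$ so that every maximizer of $\pi_j^*(a)$ is visible. Lemma 2 and (A.6) give $\Delta_j\le L^C\epsilon<1$ for all visible $j$, on a common subset containing half of $B_a$.

Since $k$ is visible at $u_k$, the spread property bounds the coefficients of $m_{k'}-m_k^*$ and $v_{k'}-v_k^*$ by $L^C\epsilon$. This proves the lemma except for the membership term.

*Step 4: membership coefficients.* Put $\omega_j=\zeta_{2j'}-\zeta_{2j}^*$. The softmax denominators cancel in

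$$
\log(\pi_{j'}/\pi_j^*)-\log(\pi_{l'}/\pi_l^*)=z_2^T(\omega_j-\omega_l).
$$

Hence $\|\omega_j-\omega_l\|\le L^C\epsilon$ whenever $j$ and $l$ are visible at the same point.

Along the segment, a maximizer of $\pi_j^*$ is a maximizer among $K$ affine functions. The segment therefore splits into at most $K$ closed pieces, each having one index that is maximal throughout. The indices of adjacent pieces are both visible at their common end point.

Chaining these bounds gives $\|\omega_k-\omega_{j_0}\|\le L^C\epsilon$, where $j_0$ is a fixed maximizer at $u_0$. Apply the same argument to subgroup $K$, using $N_K\ge N_k/K^2$. We obtain $\|\omega_k-\omega_K\|\le L^C\epsilon$. ∎

The proof uses $\sigma_j^2\ge0$ only to bound $v_j$ below on $\|u\|\le2L$. It therefore applies to $\Theta^*+sh$ for any direction $h$ and all small $s$. By (A.3),

$$
N_k\|h_{[k]}\|^2\le L^Ch^T\mathcal Ih\qquad\text{if }N_k\ge1,
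$$

where $h_{[k]}$ is block $k$ of $h$. Combining this with (A.1) and (F3) gives, for every $\lambda\ge1$,

$$
L^{-C}D\preceq\mathcal I+\lambda I\preceq L^CD,\qquad\text{and}\qquad\mathcal I\succeq L^{-C}D\ \text{ if }N_{\min}\ge\lambda.
\tag{A.7}
$$

### A.4. Proof of Theorem 1

(a) We use the usual likelihood ratio argument (Wong and Shen (1995)). For fixed $\Theta$,

$$
\mathbb E\exp[\{\ell(\Theta)-\ell(\Theta^*)\}/2]=\{1-\mathbb Ed^2(w)/2\}^n\le e^{-H^2(\Theta)/2}.
$$

When all observations lie in $\Omega$, both $\ell$ and $H^2$ are $nL^C$-Lipschitz on $\mathcal T(3L)$. Since $L\le n$, a net of mesh $1/(nL^C)$ has polynomially many points. Markov's inequality and a union bound give, with probability at least $1-n^{-2}$,

$$
\ell(\Theta)-\ell(\Theta^*)\le-H^2(\Theta)+C\log n\qquad\text{for all }\Theta\in\mathcal T(3L).
$$

For the parameters in (a), the right side of Lemma 3 is thus at most $L^C\sqrt{\xi/N_k}$.

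Let $\mathcal K$ be the set of $k$ for which this bound is below $1/(2L)$. By (C1), the map $k\mapsto k'$ is injective on $\mathcal K$. If $K\in\mathcal K$, extend it to a permutation and relabel. For $k\notin\mathcal K$, the assertion is trivial after enlarging $C$, because all blocks have norm $O(L)$. If $K\notin\mathcal K$, it is trivial for every $k$, because $N_k\le K^2N_K$.

(b) The segment from $\Theta^*$ to $\Theta'$ lies in $\mathcal U$. By (A.1), (A.2) and (F3), the squared Hellinger distance between the two sample laws is at most $\epsilon^2L^{C_1}(1+N_k)$. This is below $1/9$ when the exponent in $\epsilon$ is large enough. Total variation is at most the Hellinger distance. The two-point testing bound gives the last assertion.

(c) The model without subgroup $k$ has density $f^-$ satisfying $(1-\pi_k^*)f^-=(1-\gamma_k)f^*$. Use $1-\sqrt{1-t}\le t$ and the triangle inequality. The Hellinger distance for one observation is then at most

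$$
(\mathbb E\gamma_k^2)^{1/2}+(\mathbb E\pi_k^{*2})^{1/2}\le2\sqrt{N_k/n}.
$$

Squared Hellinger distance is subadditive over independent observations, which proves (c). ∎

### A.5. Proof of Theorem 2

We compare the score at $\Theta$ directly with $U=\nabla\ell(\Theta^*)$. This avoids any need for concavity of $\ell$ on the box.

**Lemma 4.** *With probability at least $1-n^{-2}$, we have $\|D^{-1/2}U\|\le L^C$ and, for all $\Theta=\Theta^*+h\in\mathcal U$,*

$$
\nabla\ell(\Theta)=U-(\mathcal I+E_1)h,\qquad\sum_iS_i(\Theta)S_i(\Theta)^T=\mathcal I+E_2,
$$

*where*

$$
\|D^{-1/2}E_jD^{-1/2}\|\le\delta(h):=L^C\{\|h\|+(N_{\min}+\lambda)^{-1/2}\},\qquad j=1,2.
$$

*Consequently,*

$$
\big|\ell(\Theta)-\ell(\Theta^*)-U^Th+\tfrac12h^T\mathcal Ih\big|\le\delta(h)\|h\|_D^2.
\tag{A.8}
$$

*Proof.* Truncate all summands to $\Omega$. This leaves the sums unchanged outside an event of probability $2n^{-9}$. By (F1) and (F3), it changes the means used below by at most $L^C$.

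Consider an entry in block $(j,k)$ of $S(\Theta^*)S(\Theta^*)^T$ or of $\nabla^2f_\Theta/f^*$. By (A.1), it is bounded by $L^C\min(\bar\gamma_j,\bar\gamma_k)$. Bernstein's inequality therefore bounds the corresponding entries of

$$
\sum_iS_i(\Theta^*)S_i(\Theta^*)^T-\mathcal I
\qquad\text{and}\qquad
\sum_i\frac{\nabla^2f_\Theta}{f^*}(y_i\mid w_i)
$$

by $L^C(1+\sqrt{N_j\wedge N_k})$. For the second sum we used $\int\nabla^2f_\Theta\,dy=0$. A net of mesh $1/n$ and the third-derivative bound in (A.1) make this uniform over $\mathcal U$. After multiplication by $D^{-1/2}$ on both sides, each matrix has norm at most $L^C(N_{\min}+\lambda)^{-1/2}$.

Bernstein's inequality also gives

$$
\|U_{[k]}\|\le L^C(1+\sqrt{N_k}),\qquad\sum_i\bar\gamma_{ik}^2\le L^C(1+N_k).
$$

All these bounds hold together with the stated probability.

Now use the exact identity

$$
S(\Theta)-S(\Theta^*)=\int_0^1\Big\{\frac{\nabla^2f_{\Theta^*+th}}{f^*}-S(\Theta)\frac{\nabla f_{\Theta^*+th}^T}{f^*}\Big\}dt\;h.
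$$

By (A.1), block $k$ of either $S(\Theta)$ or $\nabla f_{\Theta^*+th}/f^*$ is within $L^C\|h\|\bar\gamma_k$ of that of $S(\Theta^*)$. Replace these vectors by $S(\Theta^*)$ in the sums of outer products. The error in block $(j,k)$ is at most

$$
L^C\|h\|\sum_i\bar\gamma_{ij}\bar\gamma_{ik}\le L^C\|h\|\sqrt{(1+N_j)(1+N_k)}.
$$

This proves the bounds on $E_1$ and $E_2$. Integrating the score along the segment gives (A.8). ∎

Work on the event of Lemma 4, and start at the nearest grid point. For $A_0$ large, this point belongs to $\mathcal S(2L)$, and $\Theta^*\in\mathcal B\subset\mathcal U$. Moreover, $\delta(h)\le L^Cr$ on $\mathcal B$, where $C$ does not depend on $A$.

Write $h_t=\Theta^{(t)}-\Theta^*$. Evaluate $E_1$ at $\Theta^{(t)}$ and $E_2$ at $\Theta^{(0)}$, so that $W=\mathcal I+\lambda I+E_2$. By (A.7), a large enough $A_0$ ensures that

$$
L^{-C}D\preceq W\preceq L^CD,\qquad\|W^{-1/2}E_jW^{-1/2}\|\le1/4.
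$$

Before projection, the update (3.1) differs from $\Theta^*$ by

$$
W^{-1}\{U+\lambda h_0+(E_2-E_1)h_t\}.
\tag{A.9}
$$

We have $\|W^{-1/2}U\|\le L^C$ and $\lambda\|W^{-1/2}h_0\|\le\sqrt\lambda\|h_0\|\le C$. The projection is nonexpansive and fixes $\Theta^*$, so

$$
\|h_{t+1}\|_W\le\tfrac12\|h_t\|_W+L^C.
$$

This proves the geometric bound. Since $\|h_0\|_W\le L^C\sqrt n$, we get $\|h_t\|_D\le L^C$ for $t\ge T$. The likelihood bound follows from (A.7) and (A.8). ∎

### A.6. Proof of Theorem 3

Work on the events of Theorem 1(a) and Lemma 4. Choose the constant in the size condition large enough that every term $L^{A+C}N_{\min}^{-1/2}$ below tends to zero. Then $N_{\min}\ge\lambda$, and $\mathcal I$ is nonsingular by (A.7).

Put $\tilde h=\mathcal I^{-1}U$. We have $\|\tilde h\|_D\le L^C$ and hence $\|\tilde h\|\le r/2$. Since $\|h_0\|_\infty\le r/2$ and $\sigma_k^{*2}\ge1/L$, the point $\Theta^*+\tilde h$ lies in the box of the run just analyzed. Subtracting $\tilde h$ from (A.9) leaves

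$$
W^{-1}\{\lambda(h_0-\tilde h)+E_2(h_t-\tilde h)-E_1h_t\}.
$$

For $t\ge T$, we have $\delta(h_t)\le L^CN_{\min}^{-1/2}$. Therefore

$$
\|h_{t+1}-\tilde h\|_W\le\tfrac12\|h_t-\tilde h\|_W+L^{A+C}N_{\min}^{-1/2}.
$$

After $T$ further steps, $\|h_{2T}-\tilde h\|_{\mathcal I}\le L^{A+C}N_{\min}^{-1/2}=o(1)$.

The selected estimator may come from another run. By Corollary 1, its relabeled error $\hat h$ satisfies $\|\hat h\|_D\le L^C$, so it lies in $\mathcal U$. For both $h=\hat h$ and $h=h_{2T}$, expansion (A.8) reads

$$
\ell(\Theta^*+h)-\ell(\Theta^*)=\tfrac12\|\tilde h\|_{\mathcal I}^2-\tfrac12\|h-\tilde h\|_{\mathcal I}^2+o(1).
$$

Since $\ell(\hat\Theta)\ge\ell(\Theta^{(2T)})$, we obtain $\|\hat h-\tilde h\|_{\mathcal I}=o(1)$. This is the asserted linear representation.

The summands $\mathcal I^{-1/2}S_i(\Theta^*)$ of $Z_n$ are independent and centered, with total covariance $I$. On $\Omega$ their norms are at most $L^CN_{\min}^{-1/2}\to0$. By (F3), their total second moment outside $\Omega$ is at most $L^C/N_{\min}\to0$. Lindeberg's theorem gives the normal limit.

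Local asymptotic normality follows from (A.8) with $h=\mathcal I^{-1/2}a$. The statement about $\hat{\mathcal I}$ follows from the bound on $E_2$ at $\hat\Theta$. Finally, (F2) shows that the log posterior probabilities are $L^C$-Lipschitz in $\Theta$ on $\Omega$, which gives the last assertion. ∎

### A.7. Proof of Proposition 1

We use the minimum distance method of Yatracos (1985). Consider the sets $\{(y,w):f_\Theta>f_{\Theta'}\}$. They form a definable family in the real exponential field. That structure is o-minimal (Wilkie (1996)), and definable families in an o-minimal structure have finite VC dimension (Laskowski (1992)). With $Y$ ranging over these sets, put

$$
V_n(\Theta)=\sup_Y\Big|\frac1n\sum_i\{1_Y(y_i,w_i)-P_\Theta(Y\mid w_i)\}\Big|.
$$

Conditionally on the covariates, symmetrization and the entropy bound for VC classes give $\mathbb EV_n(\Theta^*)\le C/\sqrt n$. Let $\check\Theta$ minimize $V_n$ over $\mathcal S^\circ(M)$ to within $1/n$. Taking $Y=\{f_{\check\Theta}>f^*\}$ gives

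$$
\epsilon_n:=\frac1n\sum_i\|f_{\check\Theta}(\cdot\mid w_i)-f^*(\cdot\mid w_i)\|_1\le4V_n(\Theta^*)+\frac2n=O_p(n^{-1/2}).
$$

In the rest of this proof, constants may depend on $M$ and the design. Fix a ball $B$ of positive probability. Let $\mu$ be the empirical law of the $u_i\in B$, taken separately in each arm of a trial. With probability tending to one, it contains a fixed positive fraction of the sample. It is also $\Lambda$-spread for a constant $\Lambda$, by the uniform law of large numbers for polynomial sublevel sets.

By Markov's inequality, the conditional $L^1$ distance is at most $C\epsilon_n$ on a set of $\mu$-measure $3/4$. In a trial, apply Lemma 2 with one component to the control arm. The spread property then bounds the errors in $\alpha$ and $\sigma_\varepsilon^2$ by $C\epsilon_n$.

Now take the treated arm, or the whole sample if $x$ is continuous. As in Step 3 of Lemma 3, the separation required by Lemma 2 holds on a set of $\mu$-measure $3/4$. The first inequality of Lemma 2, at $y=m_k^*$, gives $\pi_k^*\Delta_k\le C\epsilon_n$ on a set of measure $1/2$.

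The membership slopes are bounded, so $\pi_k^*(u')\le\pi_k^*(u)e^{C\|u-u'\|}$. Integrating over $u'$ shows that $\pi_k^*\ge n_k/(Cn)$ on $B$. Means and variances are bounded on $B$, so the spread property yields

$$
\|\check\eta_{k'}-\eta_k^*\|\le C\epsilon_nn/n_k.
$$

Relabeling as in Section A.4 proves the first assertion.

For the second, use the population law on $B$ in place of $\mu$. The same argument gives $\|\eta_k-\eta_k^*\|\le C\sqrt nH(\Theta)/n_k$ for $\Theta$ near $\Theta^*$. By (A.3), the $\eta_k$-coordinates of any $h$ have norm at most $C\sqrt n\|h\|_{\mathcal I}/n_k$. Theorem 3 gives $\|\hat h\|_{\mathcal I}=O_p(1)$. ∎

### A.8. Proof of Corollary 2

By (A.4), $N_k$ is within a factor two of the treated-arm integral

$$
\iint\frac{(npF_k^*)^2}{\sum_jnpF_j^*}\,dy\,dz.
$$

Substitute $(z,y-z_0^T\alpha^*)=\sqrt{2\log n}\,(s,t)$. The Jacobian is $n^{o(1)}$, and $npF_j^*=n^{\psi_j(s,t)+o(1)}$ uniformly on compact sets.

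The integrand is at most $npf^*$. The complement of a sufficiently large compact set therefore contributes at most $n^{-2}$, which is negligible because $e_k\ge2\nu_k-1>-1$. Continuity of the exponent gives $N_k=n^{e_k+o(1)}$. The remaining statements follow from Theorem 1 and Corollary 1. ∎
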